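# Non-asymptotic Hessian-based Generalization Guarantees for Fine-Tuned Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalization error of a deep network fine-tuned from arbitrary pretrained weights on $n$ examples. Ju, Li, and Zhang bound this error by a Hessian distance term of order $n^{-1/2}$ plus an $O(n^{-3/4})$ remainder, whose constant involves the product of all widths and all spectral norms. We prove a bound that holds at every sample size, uniformly over the fine-tuned weights, and under weaker smoothness. Up to logarithms, its leading term is a Gauss–Newton Hessian distance divided by $n$. Its remainder has the same order in $n$ and is an explicit polynomial in the fine-tuning distance, the feature norms, and the interlayer Jacobian at the fine-tuned weights. Beyond these quantities, width and depth enter only through the logarithm of the number of units. A second bound uses only quantities measured on the training set. Lower bounds show that the leading term is optimal up to logarithms, that the original Hessian distance cannot replace it, and that the logarithm of the network size is necessary.

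## 1 Introduction

A fine-tuned network usually has far more parameters than its target task has examples. A generalization guarantee for fine-tuning should therefore remain meaningful when the sample is much smaller than the model.

Ju, Li, and Zhang [9] propose to measure generalization by combining the distance from the pretrained weights with the curvature of the loss. Let $v_i$ be the displacement of layer $i$, and let $\mathbf H_i^+$ be the positive part of the loss Hessian of that layer. For an $L$-layer network and a loss bounded by $C$, their main theorem states that

$$
\mathcal L(f_W)\le(1+\epsilon)\hat{\mathcal L}(f_W)+(1+\epsilon)\sum_{i=1}^L\sqrt{\frac{C\mathcal H_i}{n}}+O(n^{-3/4}),\qquad \mathcal H_i=\max_{(x,y)}v_i^\top\mathbf H_i^+v_i. \tag{1}
$$

This measure tracks observed generalization gaps well in their experiments. The guarantee has three limitations:

- The constant in the remainder contains $(\prod_i d_i\prod_i\|W_i\|)^3$, where the $d_i$ are the widths.
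- The proof builds the prior covariance from $W$, so as written it covers a network chosen before the sample.
- The maximum in $\mathcal H_i$ ranges over unseen data.

Our starting observation is that the size of this remainder comes from perturbing the network itself. A PAC-Bayesian proof only needs some random predictor that stays close to the network. We construct one in which noise does not accumulate across units. It gives, simultaneously for all fine-tuned models within prescribed thresholds,

$$
\mathcal L(f_W)\le(1+\epsilon)\hat{\mathcal L}(f_W)+\tilde O\Big(\frac{\beta^2\mathcal H+\Xi}{\epsilon n}\Big). \tag{2}
$$

Here $\mathcal H$ bounds the Gauss–Newton quadratic form over the fine-tuning region, $\beta^2$ is the curvature scale of the loss, and $\Xi$ is an explicit polynomial in local quantities. The notation $\tilde O$ hides only logarithms of $n$, of the confidence, and of the number $N$ of units.

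| Result | Curvature term | Remainder | The remainder's constant involves |
|---|---|---|---|
| Ju et al. [9] | $\sum_i\sqrt{C\mathcal H_i/n}$ | $n^{-3/4}$ | products of widths and spectral norms |
| Zhang et al. [17] | $\sqrt{Cr^2\max\operatorname{tr}\mathbf H/n}$ | $n^{-3/4}$ | parameter count, Lipschitz constant of the Hessian |
| Theorem 1 | $\beta^2\mathcal H/(\epsilon n)$ | $1/(\epsilon n)$ | $\log N$, local quantities |
| Theorem 2 | absorbed in the remainder | $1/(\epsilon n)$ | $\log N$, local quantities on the training set |

*Table 1: Bounds on $\mathcal L-(1+\epsilon)\hat{\mathcal L}$ for a fine-tuning radius $r$, with logarithmic factors suppressed in the middle columns.*

### 1.1 Related work

The closest successor of (1) is the Hessian trace bound of Zhang, Li, and Ju [17]. It uses an isotropic prior and keeps the $O(n^{-3/4})$ remainder. Banerjee, Chen, and Zhou [3] and Lemire Paquin, Chaib-Draa, and Giguère [10] derandomize PAC-Bayes bounds through the curvature of the predictor under Gaussian weight noise. Li and Xu [11] prove pointwise bounds in which an effective dimension of each layer is multiplied by its width.

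Interlayer Jacobians replace products of spectral norms in the works of Arora et al. [1], Nagarajan and Kolter [13], and Wei and Ma [15, 16]. The first concerns a compressed network, and the second depends on the smallest preactivation. Wei and Ma assume the same smoothness of the activations as we do. Their bounds use $(2,1)$-norms, $(1,1)$-norms, or the Frobenius distance times the square root of the width. In terms of the Frobenius distance, they are thus polynomial in the width. Our dependence is logarithmic, at the price of higher powers of the local quantities.

Frobenius distance bounds with little or no width dependence are known for two layers [7, 12]. Daniely and Granot [6] treat constant depth under spectral norm constraints and bounds on all derivatives of the activation. To our knowledge, no earlier bound combines the Frobenius distance, logarithmic dependence on width, and polynomial dependence on depth and on Jacobians at the trained weights.

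We use several known ideas. Optimistic rates for smooth losses are due to Srebro, Sridharan, and Tewari [14], and the chaining of PAC-Bayes bounds is due to Audibert and Bousquet [2]. Transferring stability conditions from training to test inputs in the order of computation follows [13]. Our change of variables is a loop transformation, as in feedback theory [8]. Our second lower bound adapts an idea of Magen and Shamir [12], in which a small update selects one of exponentially many stored labelings.

**Organization.** Section 2 states the upper bounds and outlines their proofs. Section 3 gives the lower bounds, and Section 4 lists open questions. Appendix A contains the proofs.

## 2 Non-asymptotic Bounds for Fine-tuned Models

### 2.1 Problem setup

We observe $n\ge3$ independent examples from a distribution $\mathcal D$. The network is
$$f_W(x)=W_L\phi_{L-1}(\cdots\phi_1(W_1x)),$$
with $W_i\in\mathbb R^{d_i\times d_{i-1}}$. An output activation, if present, is counted as part of the loss $\ell$. The expected and empirical losses are $\mathcal L$ and $\hat{\mathcal L}$. The pretrained weights $W^0$ are arbitrary but independent of the sample. We write $V=W-W^0$, and $v$ for its flattened vector.

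**Assumption 1.** Each hidden activation is differentiable, $|\phi'|\le1$, and $\phi'$ is $\mu$-Lipschitz. The loss takes values in $[0,C]$, and $\sqrt{\ell(\cdot,y)}$ is $\beta$-Lipschitz for the norm $\|\cdot\|_\infty$, where $\beta>0$.

This covers the setting of [9] for nonnegative losses. A nonnegative function with a $\kappa$-Lipschitz gradient satisfies $\|\nabla\ell\|^2\le2\kappa\ell$, so its square root is Lipschitz. This property survives a Lipschitz output activation and truncation at $C$. The condition $|\phi'|\le1$ is obtained by rescaling the next layer. Truncated cross-entropy has $\beta=1$ for any number of classes. No second derivatives are needed, so activations such as ELU are allowed.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbols $c$ and $\lesssim$ stand for absolute constants only.

Order all $N=d_0+\dots+d_L$ units by layer, and regard $W$ as a strictly lower triangular $N\times N$ matrix. Pad $x$ with zeros, and set $\phi\equiv0$ on the input and output units. The preactivations $u$ and features $h$ solve
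$$u=Wh,\qquad h=x+\phi(u),$$
and $f_W(x)$ is the output block of $u$. The proofs use only triangularity, so skip connections are allowed. Let $u^0,h^0$ be the corresponding vectors for $W^0$, and let $z=u-u^0$. Define
$$D_x=\operatorname{diag}\phi'(u),\qquad \mathbf J_x=(I-WD_x)^{-1}W,\qquad \mathbf G_o(x)=\nabla_vf_W(x)_o\,\nabla_vf_W(x)_o^\top,$$
where $o$ is an output unit.

The blocks of $\mathbf J_x$ are the interlayer Jacobians at $W$. Hence $\|\mathbf J_x\|$ is at most $L$ times the largest of their norms. The matrix $\mathbf G_o$ is the Gauss–Newton matrix of output $o$. For the scalar squared loss, the Gauss–Newton part of the loss Hessian is $2\mathbf G_o$.

### 2.2 A Hessian distance bound with an explicit remainder

Fix $J\ge1$, positive numbers $r,R,\Delta,\mathcal H$, and a positive definite matrix $\Sigma$ on the weight space. The fine-tuning region is
$$\mathcal W=\{W:\ \|v\|\le r,\ \ v^\top\Sigma^{-1}v\le1\}.$$
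An input $x$ is *$(J,\Delta)$-regular* for $W$ if
$$\|\mathbf J_x\|\le J,\qquad\|z\|\le\Delta,\qquad\max\{\|u^0\|,\|h^0\|\}\le R.$$
It is *admissible* for $W$ if, in addition, every output $o$ satisfies
$$\langle\Sigma,\mathbf G_o(x)\rangle=\sup_{\bar v^\top\Sigma^{-1}\bar v\le1}\bar v^\top\mathbf G_o(x)\bar v\le\mathcal H.$$
These conditions involve the network at $W$ and at $W^0$, and at no other weights. Let $\pi(W)$ be the probability of an inadmissible input, and let $\hat\pi(W)$ be the fraction of inadmissible training inputs. Finally, set

$$
\vartheta=J\Big(r+\mu\Delta+\frac\Delta R\Big),\qquad K^2=(JrR)^2(\vartheta+\vartheta^6),\qquad \Xi=(\beta^2+C\mu^2J^2)K^2+C(1+\vartheta^2). \tag{3}
$$

**Theorem 1.** *Suppose Assumption 1 holds, and let $\epsilon,\delta\in(0,1]$. With probability at least $1-\delta$, every $W\in\mathcal W$ satisfies*

$$
\mathcal L(f_W)\le(1+\epsilon)\hat{\mathcal L}(f_W)+cC\big(\pi(W)+\hat\pi(W)\big)+\frac{c\,(\beta^2\mathcal H+\Xi)\log^2n\,\log(nN/\delta)}{\epsilon n}. \tag{4}
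$$

When the thresholds bound the maxima over the support, as in (1), we have $\pi=\hat\pi=0$. Balancing $\epsilon$ then also gives
$$\mathcal L-\hat{\mathcal L}\le\tilde O\big(\sqrt{C(\beta^2\mathcal H+\Xi)/n}\big),$$
with no factor in front of the empirical loss.

Different choices of $\Sigma$ give different curvature measures.

- The choice $\Sigma=r^2I$ gives $\mathcal H=r^2\max\operatorname{tr}\mathbf G_o$, the analogue of the measure in [17].
- Suppose $\|v_i\|\le r_i$ and the $i$th diagonal block of $\mathbf G_o$ has trace at most $\alpha_i$. The blocks $\Sigma_i=r_i\alpha_i^{-1/2}(\sum_jr_j\sqrt{\alpha_j})I$ give $\mathcal H=(\sum_ir_i\sqrt{\alpha_i})^2$. This is the analogue of the bound for distance-based regularization in [9], now at rate $1/n$.
- Let $\mathbf H_0\succ0$ be a regularized Hessian of the pretrained model, computed on separate data. The constraint $v^\top\mathbf H_0v\le\varrho$ gives $\mathcal H=\varrho\max\operatorname{tr}(\mathbf H_0^{-1}\mathbf G_o)$. No block structure is required.

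Theorem 1 implies (1). For a fixed architecture with bounded inputs and weights, finite thresholds make every input admissible, and the last term of (4) is $O(n^{-1}\log^3n)$. At a fixed architecture, this order in $n$ also follows from parameter counting. The substance of (4) is its coefficient, which contains neither the parameter count nor a product of layer norms. Moreover, $K\to0$ as the nonlinearity index $\vartheta$ tends to zero with $JrR$ fixed, so that only $\beta^2\mathcal H+C$ remains.

### 2.3 A bound measured on the training set

The probability $\pi(W)$ can be estimated from fresh unlabeled inputs. The next result removes it entirely, at the cost of a larger polynomial.

**Theorem 2.** *Suppose Assumption 1 holds. Let $R\ge1$, $\epsilon,\delta\in(0,1]$, and $\Lambda=\max\{\mu,J,\Delta,rR\}$. Let $\hat\pi_0(W)$ be the fraction of training inputs that are not $(J,\Delta)$-regular for $W$. With probability at least $1-\delta$, every $W$ with $\|v\|\le r$ satisfies*
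$$
\mathcal L(f_W)\le(1+\epsilon)\hat{\mathcal L}(f_W)+cC\hat\pi_0(W)+\frac{c\,(\beta^2+C)\Lambda^{80}\log^2n\,\log(nN/\delta)}{\epsilon n}.
$$

We have not optimized the exponent. The point is that it does not depend on the depth.

### 2.4 Proof overview

To see the difficulty, suppose $\phi$ is twice differentiable and move the weights in a direction $U$. The first two derivatives of $u$ are
$$\dot u=(I+\mathbf J_xD_x)Uh,\qquad \ddot u=2(I+\mathbf J_xD_x)UD_x\dot u+\mathbf J_x\big(\phi''(u)\odot\dot u\odot\dot u\big).$$
For Gaussian $U$, both terms of $\ddot u$ can grow with the width. In the first, noise passes through the gates $D_x$ and meets more noise. In the second, every unit contributes a bias.

We handle the first term by a change of variables. We encode approximate gates $A$ at a single anchor input and absorb them into the weights. Noise then meets noise only through $D_x-A$, whose Frobenius norm is controlled by the thresholds. We handle the second term by making each activation exactly linear near its pretrained preactivation. Units that fine-tuning did not move then contribute essentially no bias. The remaining error is small in Euclidean norm, so its effect on later units is of second order and does not compound with depth.

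Let $\iota=\log(2Nn^2)$. For a fixed anchor input $x_\circ$, let $\mathcal W_\circ$ be the set of $W$ with $\|v\|\le r$ for which $x_\circ$ is $(J,\Delta)$-regular.

**Lemma 3.** *For every $\eta>0$ there is a prior $\mathcal P$ on predictors such that each $W\in\mathcal W\cap\mathcal W_\circ$ has a posterior $\mathcal Q$ with*
$$KL(\mathcal Q\|\mathcal P)\lesssim\iota\Big(\frac{\mathcal H+K^2}{\eta^2}+\mu^2J^2K^2+1+\vartheta^2\Big)$$
*and with $\Pr_{g\sim\mathcal Q}[\|g(x)-f_W(x)\|_\infty>\eta]\le3n^{-2}$ at each admissible $x$.*

We then combine these approximations across all scales.

**Lemma 4.** *Let $n\ge2$, $M=\lceil\log_2n\rceil$, and $\gamma_j=2^{-j}\sqrt C$. Fix priors $\mathcal P_1,\dots,\mathcal P_M$ on predictors. Suppose each $W$ in some family has posteriors $\mathcal Q_j$ with $KL(\mathcal Q_j\|\mathcal P_j)\le k_j$, such that at each admissible $x$,*
$$\Pr_{g\sim\mathcal Q_j}\big[\|g(x)-f_W(x)\|_\infty>\gamma_j/(2\beta)\big]\le3n^{-2}.$$
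*Then, with probability at least $1-\delta$, every $W$ in the family satisfies*
$$\mathcal L(f_W)\le(1+\epsilon)\hat{\mathcal L}(f_W)+9C(\pi+\hat\pi)+\frac{cM}{\epsilon n}\Big(\sum_{j=1}^M\gamma_j^2k_j+C\log\frac{2M}\delta\Big).$$

For Theorem 2, the random predictor also tests whether an input is regular. A PAC-Bayes bound on its rejection rate controls the probability of irregular test inputs.

## 3 Lower Bounds

Fix a smooth function $\sigma:\mathbb R\to[0,1]$ with $|\sigma'|\le3$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. We use labels in $\{0,1\}$, the loss $\ell(f,y)=(\sigma(f)-y)^2$, and $\Sigma=r^2I$. Thus $C=1$ and $\beta=3$. Both examples below satisfy the smoothness assumptions of [9].

**Proposition 5.** *In each of the following settings there are a distribution, pretrained weights, and a fine-tuning rule whose output $\hat W\in\mathcal W$ has two properties. Every input in the support is admissible, and the loss Hessian at $\hat W$ vanishes on the whole support.*

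*(a) Let $d$ be a positive integer, $0<\epsilon\le1/4$, and $n\ge d/(16\epsilon^2)$. One can have $N=d+1$, $\mathcal H=d$, $\Xi\le2$, and $v^\top\mathbf G_o(x)v\le1$ on the support, while*
$$\mathbb E\big[\mathcal L(f_{\hat W})-(1+\epsilon)\hat{\mathcal L}(f_{\hat W})\big]\ge\frac{\mathcal H}{32\epsilon n}.$$

*(b) Let $n=2^{k-1}$. One can have $L,\mu,J,r,R,\Delta,\mathcal H\lesssim k$ and $\log N\lesssim n$, while $\hat{\mathcal L}(f_{\hat W})=0$ and $\mathcal L(f_{\hat W})\ge1/2$ for every sample.*

Part (a) is a version of the classical lower bound for linear classes. It matches (4), taken with $\delta=1/n$, up to logarithms. It also shows that $\mathcal H$ cannot be replaced by the quadratic form at the actual displacement $v$. In particular, the quantities $\mathcal H_i$ of (1) are zero there.

In part (b), all local quantities are $O(\log n)$ and the gap is constant. Hence no bound of the form (4) that is polynomial in these quantities, the depth, and $\log n$ can replace $\log N$ by $(\log N)^{1-a}$ with $a>0$.

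## 4 Conclusion

A Hessian distance governs fine-tuning at rate $1/n$, with a remainder that is local and logarithmic in the network size. For this to hold, the quadratic form must be maximized over a region that is fixed in advance.

The results are theoretical, and we do not claim that they are numerically small for practical models. Finding the best exponents in (3) and in Theorem 2 is a natural next step. The extension to ReLU activations raised in [9] is not addressed here, since our proof needs a Lipschitz derivative.

## A Proofs

We begin with a standard second-moment PAC-Bayes inequality (see [2, 4, 5] for inequalities of this type). Let $Y(g;x,y)$ be bounded, and fix a prior $\mathcal P$ and $\theta>0$. With probability at least $1-\delta$, every posterior $\mathcal Q$ satisfies

$$
\mathbb EY-\hat{\mathbb E}Y\le\frac\theta2\big(\mathbb EY^2+\hat{\mathbb E}Y^2\big)+\frac{KL(\mathcal Q\|\mathcal P)+\log(1/\delta)}{\theta n}. \tag{5}
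$$

Here $\mathbb E$ and $\hat{\mathbb E}$ average over $g\sim\mathcal Q$ and over $\mathcal D$ or the sample, respectively. To prove (5), use $\exp(b-b^2/2)\le1+b+b^2/2$ with $b=-\theta Y$. For fixed $g$, it shows that
$$\exp\Big(n\theta(\mathbb EY-\hat{\mathbb E}Y)-\tfrac{n\theta^2}{2}(\mathbb EY^2+\hat{\mathbb E}Y^2)\Big)$$
has mean at most one. Integrate over $\mathcal P$, then apply Markov's inequality and the Donsker–Varadhan formula.

We also need some matrix identities. Let $P,Q$ be lower triangular, with at least one strictly so, and put $\Gamma(P,Q)=(I-PQ)^{-1}P$. Thus $\mathbf J_x=\Gamma(W,D_x)$. The finite Neumann series gives

$$
(I-PQ)^{-1}=I+\Gamma(P,Q)Q,\qquad\Gamma(Q,P)=Q+Q\,\Gamma(P,Q)\,Q. \tag{6}
$$

The factorization $I-P(Q+Q')=(I-PQ)(I-\Gamma(P,Q)Q')$ gives

$$
\Gamma(P,Q+Q')=\Gamma(\Gamma(P,Q),Q'),\quad\text{so}\quad\|\Gamma(P,Q+Q')\|\le2\|\Gamma(P,Q)\|\ \text{ if }\ \|\Gamma(P,Q)\|\|Q'\|\le\tfrac12. \tag{7}
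$$

### A.1 Proof of Theorem 1

Condition on the $i$th example and take $x_\circ=x_i$. Apply Lemma 4 to the other $n-1$ examples with confidence $\delta/n$, using the priors of Lemma 3 at $\eta=\gamma_j/(2\beta)$. Since $\sum_j\gamma_j^2\le C$, we have
$$\sum_j\gamma_j^2k_j\lesssim M\iota(\beta^2\mathcal H+\Xi).$$
Omitting one example raises $\hat{\mathcal L}$ by at most $C/(n-1)$ and $\hat\pi$ by at most $1/(n-1)$. A union bound over $i$ therefore proves (4) for all $W\in\mathcal W$ that have an admissible training input. For the others $\hat\pi(W)=1$, and (4) is trivial. ∎

### A.2 Proof of Lemma 4

Draw $g_j\sim\mathcal Q_j$ independently. Put $a=\sqrt{\ell(f_W(x),y)}$, $a_0=0$, and
$$a_j=\big(\sqrt{\ell(g_j(x),y)}-\gamma_j/2\big)_+,\qquad Y_j=(a_j^2-a_{j-1}^2)\,1\{|a_j-a_{j-1}|\le2\gamma_j\}.$$
Let $\chi$ be the indicator that $a-\gamma_j\le a_j\le a$ fails for some $j$. The hypothesis gives
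$$\bar\chi:=\mathbb E\chi+\hat{\mathbb E}\chi\le\pi+\hat\pi+6M/n^2.$$
We always have $|Y_j|\le4\gamma_j\sqrt C$. When $\chi=0$, we also have $|Y_j|\le4\gamma_ja$ and $\sum_jY_j=a_M^2$. Hence
$$\Big|a^2-\sum_jY_j\Big|\le\frac{2C}n+5C\chi,\qquad Y_j^2\le16\gamma_j^2(a^2+C\chi).$$

The variable $Y_j$ depends only on $g_{j-1}$, $g_j$, and the example. Apply (5) to it with the product prior, confidence $\delta/M$, and $\theta=\epsilon/(24M\gamma_j^2)$. Summing over $j$, with $k_0=0$, yields
$$\mathcal L-\hat{\mathcal L}\le\frac\epsilon3(\mathcal L+\hat{\mathcal L})+6C\bar\chi+\frac{4C}n+\frac{24M}{\epsilon n}\sum_j\gamma_j^2\Big(k_j+k_{j-1}+\log\frac M\delta\Big).$$
Rearrange, using $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$ and $\gamma_j\le\gamma_{j-1}$. ∎

### A.3 The surrogate network

**Encoding the gates.** For $W\in\mathcal W_\circ$, round each coordinate of $z(x_\circ)$ toward zero to a multiple of $1/(2\mu J)$. Call the result $q$, and take $q=0$ if $\mu=0$. The integer vector $2\mu Jq$ has squared Euclidean norm at most $4(\mu J\Delta)^2$, and so its $\ell_1$ norm obeys the same bound. Hence $q$ takes at most $(2N+1)^{4(\mu J\Delta)^2}$ values.

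Let $A=\operatorname{diag}\phi'(u^0(x_\circ)+q)$. Then $\|A\|\le1$ and $\|A-D_{x_\circ}\|\le1/(2J)$. For each value of $q$ that occurs, fix one $W^*\in\mathcal W_\circ$ that produces it. Define
$$T=\Gamma(W,A),\qquad P=(I-WA)^{-1},\qquad P^*=(I-W^*A)^{-1},\qquad U=W-W^*.$$
By (6) and (7),
$$\|T\|\le2J,\qquad\|P\|,\|P^*\|\le3J,\qquad\|U\|_F\le2r.$$

**Changing variables.** For an input $x$, define coordinatewise
$$\psi(b)=\phi(u^0+b)-\phi(u^0)-Ab.$$
Then $h=h^0+Az+\psi(z)$, and $z=Wh-W^0h^0$ becomes

$$
z=PVh^0+T\psi(z). \tag{8}
$$

Multiply by $I-W^*A$ and use $(I-W^*A)P=I+UAP$. This gives

$$
z=W^*Az+(V+B)h^0+S\psi(z),\qquad B=UAPV,\quad S=W+UAT. \tag{9}
$$

The matrices $B$ and $S$ are strictly lower triangular, and
$$P^*S=T,\qquad\|B\|_F\le6Jr^2,\qquad\|S-W^0\|_F\le5Jr.$$

**Adding noise.** Choose $J_1\ge J$, $\Delta_1\ge\Delta$, $t\in(0,1]$, and $\gamma>0$ with $\mu J_1\gamma\le1/10$. Set
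$$\lambda=1+6Jr,\qquad\tau=\frac\gamma{1+5\mu J_1\Delta_1},\qquad\omega=5\mu J_1\Delta_1\tau,\qquad\rho=4\Delta_1+2\mu R\gamma,\qquad s=\frac\tau{5J_1\lambda\sqrt\iota}.$$
Thus $\tau+\omega=\gamma$ and $\omega\le\Delta_1/2$. Also choose a covariance $0\prec\Sigma'\preceq(s/R)^2I$ on the weight space.

For each unit $a$, let $\tilde\psi_a(b)=\psi_a'(0)b$ if $|b|\le2\tau$, and $\tilde\psi_a(b)=\psi_a(b)$ otherwise. The surrogate computes, one unit at a time,

$$
\tilde z=W^*A\tilde z+(\tilde V+\tilde B)h^0+\tilde S\tilde\psi(\tilde z). \tag{10}
$$

Its prediction $g(x)$ is the output block of $u^0+\tilde z$. It depends only on $(q,\tilde V,\tilde B,\tilde S)$.

The posterior uses the $q$ of $W$ and draws the three matrices independently. It takes $\tilde V\sim\mathcal N(V,\Sigma')$. It obtains $\tilde B$ and $\tilde S$ by adding independent centered Gaussians to all entries of $B$ and $S$ below the diagonal, with standard deviations $ts/R$ and $ts/\rho$. The prior draws $q$ uniformly and uses the same covariances with means $0$, $0$, and $W^0$. Therefore

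$$
KL(\mathcal Q\|\mathcal P)\le4(\mu J\Delta)^2\iota+\frac12v^\top\Sigma'^{-1}v+\frac{18J^2r^2(r^2R^2+\rho^2)}{t^2s^2}. \tag{11}
$$

We call $t=1$ and $\Sigma'=(s/R)^2I$ the *default choice*. Put $\vartheta_1=J_1(r+\mu\Delta_1+\Delta_1/R)$. Since $Jr\le\vartheta_1$ and $J\rho/R\le1+4\vartheta_1$, the default choice gives

$$
KL(\mathcal Q\|\mathcal P)\lesssim\iota\Big((\mu J\Delta)^2+\frac{(J_1rR)^2(1+\vartheta_1)^6}{\gamma^2}\Big). \tag{12}
$$

**Controlling the error.** Define
$$E=D_x-A=\operatorname{diag}\psi'(z),\qquad e=\tilde\psi(\tilde z)-\psi(z)-E(\tilde z-z),$$
$$\xi^1=(\tilde V-V)h^0,\qquad\xi^2=(\tilde B-B)h^0+(\tilde S-S)\tilde\psi(\tilde z).$$
Subtracting (9) from (10) and multiplying by $P^*$ gives
$$(I-TE)(\tilde z-z)=P^*(\xi^1+\xi^2)+Te.$$
By (7), $\Gamma(T,E)=\mathbf J_x$. Also $I-TE=P(I-WD_x)$ and $P^{-1}P^*=I-UAP^*$. We obtain the exact identity

$$
\tilde z-z=X(\xi^1+\xi^2)+w,\qquad X=(I+\mathbf J_xD_x)(I-UAP^*),\qquad w=\mathbf J_xe. \tag{13}
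$$

Define the truncated noise $\bar\xi^2_a=\xi^2_a\,1\{\|\tilde\psi(\tilde z)_{<a}\|\le\rho\}$, and let $\zeta=X(\xi^1+\bar\xi^2)$.

All matrices above are lower triangular. Restricting to the first $m$ units therefore preserves all these identities and does not increase any norm.

**Lemma 6.** *Fix $W\in\mathcal W_\circ$, $m\le N$, and $x$ with $\|u^0\|,\|h^0\|\le R$. Restrict everything to the first $m$ units, and suppose that there $\|\mathbf J_x\|\le J_1$ and $\|z\|\le\Delta_1$. With posterior probability at least $1-n^{-2}$,*
$$\tilde z-z=\zeta+w,\qquad\|\zeta\|_\infty\le\tau,\qquad\|w\|\le\omega.$$
*In particular, $\|\tilde z-z\|_\infty\le\gamma$.*

*Proof.* Let $b$ be a fixed vector. The variable $b^\top\xi^1$ is centered Gaussian with variance at most $s^2\|b\|^2$. Given $\tilde V$ and the rows of $\tilde B,\tilde S$ before row $a$, the variable $\bar\xi^2_a$ is centered Gaussian with variance at most $2t^2s^2$. Thus, given $\tilde V$, the sum $b^\top\bar\xi^2$ is sub-Gaussian with variance proxy $2t^2s^2\|b\|^2$.

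The matrix $X$ is deterministic and $\|X\|\le2J_1\lambda$. So each $\zeta_a$ has variance proxy at most $12J_1^2\lambda^2s^2\le\tau^2/(2\iota)$. It follows that $\|\zeta\|_\infty\le\tau$ except with probability $2N\exp(-\iota)=n^{-2}$. We work on this event.

We prove by induction on $a$ that $\xi^2_{\le a}=\bar\xi^2_{\le a}$ and $\|w_{\le a}\|\le\omega$. This is vacuous for $a=0$. Assume it for some $a<m$. By (13), $\tilde z_j-z_j=\zeta_j+w_j$ for $j\le a$. We bound $e_j$ in two cases.

If $|\tilde z_j|\le2\tau$, then $|z_j|\le3\tau+|w_j|$ and
$$e_j=\big[\psi_j'(0)z_j-\psi_j(z_j)\big]+\big(\psi_j'(0)-\psi_j'(z_j)\big)(\zeta_j+w_j).$$
Hence

$$
|e_j|\le\mu|z_j|\big(\tfrac12|z_j|+\tau+|w_j|\big)\le\mu\big(\tfrac52\tau|z_j|+\tfrac92\tau|w_j|+\tfrac32w_j^2\big). \tag{14}
$$

If $|\tilde z_j|>2\tau$, then $\tau<|z_j|+|w_j|$ and $e_j$ is an ordinary Taylor remainder. Hence
$$|e_j|\le\mu(\tau^2+w_j^2)\le\mu(\tau|z_j|+\tau|w_j|+w_j^2),$$
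and the final bound of (14) holds again.

Taking Euclidean norms and using $\tau+\omega=\gamma$, we get
$$J_1\|e_{\le a}\|\le\tfrac52\mu J_1\Delta_1\tau+\tfrac92\mu J_1\gamma\,\omega\le\tfrac12\omega+\tfrac9{20}\omega\le\omega.$$
Since $\mathbf J_x$ is strictly lower triangular, $\|w_{\le a+1}\|\le J_1\|e_{\le a}\|\le\omega$.

It remains to check that truncation is inactive at unit $a+1$. The definition of $A$ gives

$$
\|E\|_F\le\mu\|u(x)-u^0(x_\circ)-q\|\le2\mu(R+\Delta_1). \tag{15}
$$

On the first $a$ units, $\tilde\psi(\tilde z)=\psi(z)+E\zeta+Ew+e$. As $E$ is diagonal and $|\psi'|\le2$, this vector has norm at most
$$2\Delta_1+2\mu(R+\Delta_1)\tau+3\omega\le\rho.$$
So $\xi^2_{a+1}=\bar\xi^2_{a+1}$, which completes the induction. ∎

### A.4 Proof of Lemma 3

Take $J_1=J$, $\Delta_1=\Delta$, and $m=N$.

If $\vartheta\ge1$, use the default choice with $\gamma=\min\{\eta,1/(10\mu J)\}$. The claim follows from Lemma 6 and (12).

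If $\eta\ge\Delta$, let both the prior and the posterior be the point mass at $f_{W^0}$.

In the remaining case, $\vartheta<1$ and $\eta<\Delta$. Choose
$$t=\sqrt\vartheta,\qquad\gamma=\frac\eta{20t},\qquad\Sigma'^{-1}=\frac{R^2}{s^2}I+\frac{8\mathcal H\iota}{\eta^2}\Sigma^{-1}.$$
This is allowed because $\mu J\gamma\le t/20$. We have $Jr\le t$, $J\rho/R\le5t$, and $s^{-2}\lesssim J^2\vartheta\iota/\eta^2$. So (11) gives
$$KL(\mathcal Q\|\mathcal P)\lesssim\iota+\frac{\mathcal H\iota}{\eta^2}+\frac{r^2R^2}{s^2}\lesssim\iota\Big(1+\frac{\mathcal H+K^2}{\eta^2}\Big).$$

Fix an admissible $x$ and an output $o$. Let $b^\top$ be row $o$ of $I+\mathbf J_xD_x$, so that $\|b\|\le2J$. Then
$$\zeta_o=b^\top(\tilde V-V)h+\Big[b^\top(\tilde V-V)(h^0-h)-b^\top UAP^*\xi^1\Big]+(X\bar\xi^2)_o.$$

The first term is the derivative of $f_W(x)_o$ in the direction $\tilde V-V$. It is Gaussian with variance $\langle\Sigma',\mathbf G_o\rangle\le\eta^2/(8\iota)$. Its absolute value therefore exceeds $\eta/2$ with probability at most $2\exp(-\iota)$.

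The bracket is a centered Gaussian function of $\tilde V$, with standard deviation at most
$$2Js\Delta/R+12J^2rs\le12Jts.$$
Given $\tilde V$, the last term has variance proxy $8J^2\lambda^2t^2s^2$. Together they have variance proxy at most $7t^2\tau^2/\iota$. Their sum exceeds $5t\tau$ in absolute value with probability at most $2\exp(-\iota)$.

Take a union bound over the outputs and the event of Lemma 6. Since $\omega\le5t\tau$, with probability at least $1-3n^{-2}$ every output has error at most $\eta/2+10t\gamma=\eta$. ∎

### A.5 Proof of Theorem 2

Raising the thresholds, we may assume $\mu=J=\Delta=\Lambda$ and $r=\Lambda/R$. Set
$$J'=400\Lambda^3,\quad\Delta'=10\Lambda J',\quad J_1=5\Lambda J',\quad\Delta_1=5\Lambda\Delta',\quad\nu=\frac1{10J_1},\quad\gamma=\frac\nu\mu.$$
Fix an anchor and $W\in\mathcal W_\circ$, and use the default surrogate. Since $\vartheta_1\lesssim\Lambda^{10}$, (12) gives $KL\lesssim\Lambda^{80}\iota$.

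Let $F$ be the diagonal matrix with entries $\psi_a'(\tilde z_a)\,1\{|\psi_a'(\tilde z_a)|>2\nu\}$. The surrogate *accepts* $x$ if

$$
\max\{\|u^0\|,\|h^0\|\}\le R,\qquad\|\Gamma(F,P^*\tilde S)\|\le20\Lambda,\qquad\sum_{a:\,|\tilde z_a|>2\gamma}\tilde z_a^2\le4\Lambda^2. \tag{16}
$$

This test depends on $W$ only through the parameters of the surrogate.

**Step 1: a good event.** Suppose the hypotheses of Lemma 6 hold for some $m$, and restrict to the first $m$ units. Let $\Omega=\{a:|E_{aa}|>\nu\}$, which is a deterministic set, and let $\Pi$ project onto it. On the event of Lemma 6, the matrix $F$ is supported on $\Omega$, $\|F\|\le2$, and $\|F-E\|\le3\nu$. Consequently
$$\Gamma(F,P^*\tilde S)=\Gamma(F,T+Z),\qquad Z=\Pi P^*(\tilde S-S)\Pi.$$

For unit vectors $b,b'$, the variable $b^\top Zb'$ is Gaussian with standard deviation at most $3\Lambda s/\rho$. By (15), $\sqrt{|\Omega|}\le\|E\|_F/\nu\le\rho/(\gamma\nu)$. Take a union bound over two $1/4$-nets of size at most $9^{|\Omega|}$. With probability at least $1-n^{-2}$,
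$$\|Z\|\le\frac{30\Lambda s}\rho\sqrt{|\Omega|\iota}\le\frac{60\Lambda\tau}\gamma\le\frac1{40\Lambda}.$$
Call the intersection of these two events *good*. It has probability at least $1-2n^{-2}$.

**Step 2: a $(\Lambda,\Lambda)$-regular input is accepted on the good event.** Take $m=N$. Starting from $\|\Gamma(T,E)\|\le\Lambda$, apply (7), (6), and (7) in turn:
$$\|\Gamma(T,F)\|\le2\Lambda,\qquad\|\Gamma(F,T)\|\le10\Lambda,\qquad\|\Gamma(F,T+Z)\|\le20\Lambda.$$
The last condition of (16) holds because $|\tilde z_a|>2\gamma$ implies $|\tilde z_a|\le2|z_a|$.

**Step 3: an input that is not $(J',\Delta')$-regular is rejected with probability at least $1-2n^{-2}$.** We may assume the first condition of (16). Let $m$ be the smallest index such that, on the first $m$ units, $\|\mathbf J_x\|>J'$ or $\|z\|>\Delta'$. Restrict to these units.

The last column of $T$ is zero. Hence the right-hand sides of $\mathbf J_x=T+TE\mathbf J_x$ and of (8) use only the first $m-1$ rows of $\mathbf J_x$ and $z$. By the minimality of $m$,
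$$\|\mathbf J_x\|\le2\Lambda+4\Lambda J'\le J_1,\qquad\|z\|\le3\Lambda^2+4\Lambda\Delta'\le\Delta_1.$$
So Step 1 applies. Suppose that $x$ is accepted on the good event. Applying (7), (6), and (7) in turn gives
$$\|\Gamma(F,T)\|\le40\Lambda,\qquad\|\Gamma(T,F)\|\le162\Lambda^3,\qquad\|\mathbf J_x\|\le324\Lambda^3\le J'.$$

Next, $|z_a|>3\gamma$ implies $|\tilde z_a|>2\gamma$ and $|z_a|\le\frac32|\tilde z_a|$. These coordinates of $z$ therefore have norm at most $3\Lambda$. Put $e'=\phi(u)-\phi(u^0)-D_xz$. Since $|e'_a|\le\min\{2|z_a|,\mu z_a^2/2\}$, we have $\|e'\|\le6\Lambda+\frac32\nu\|z\|$. The identity
$$z=(I+\mathbf J_xD_x)Vh^0+\mathbf J_xe'$$
now gives $\|z\|\le8\Lambda J'+0.15\|z\|$, so $\|z\|\le\Delta'$. This contradicts the choice of $m$.

**Step 4: conclusion.** Let $\pi'(W)$ be the probability that an input is not $(J',\Delta')$-regular. Use each training input as an anchor, as in Section A.1. Apply (5) on the other examples to the rejection indicator $Y$, with $\theta=1$ and confidence $\delta/(2n)$. Since $Y^2=Y$,
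$$\mathbb EY\le3\hat{\mathbb E}Y+\frac{2(KL+\log(2n/\delta))}{n-1}.$$
By Steps 2 and 3, with probability at least $1-\delta/2$, every $W$ with $\|v\|\le r$ satisfies
$$\pi'(W)\lesssim\hat\pi_0(W)+\frac{\Lambda^{80}\log(nN/\delta)}n.$$
This is trivial when no training input is regular.

Finally, apply Theorem 1 with confidence $\delta/2$, thresholds $(J',\Delta')$, $\Sigma=r^2I$, and $\mathcal H=(2J'r(R+\Delta'))^2$. Every $(J',\Delta')$-regular input is then admissible, because $\|\nabla_vf_W(x)_o\|\le2J'\|h\|$. So $\pi=\pi'$ and $\hat\pi\le\hat\pi_0$. For these thresholds $\vartheta\lesssim\Lambda^8$ and $\beta^2\mathcal H+\Xi\lesssim(\beta^2+C)\Lambda^{64}$. ∎

### A.6 Proof of Proposition 5

**(a)** Take $L=1$, $W^0=0$, and $\alpha=1/(16\epsilon^2)\ge1$. Each of the $d$ standard basis vectors, scaled by $R$, has probability $\alpha/n$ and a uniformly random label. The remaining mass is on $(x,y)=(0,0)$. The rule sets $\hat W_j\in\{0,1/R\}$ to predict the majority training label of the $j$th point.

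For $R\ge\sqrt d$, every input is admissible with $r=\sqrt d/R$, $J=\Delta=1$, $\mu=0$, and $\mathcal H=d$. As $R\to\infty$, we have $\vartheta\to0$ and $\Xi\to1$, so a large $R$ gives $\Xi\le2$. All outputs lie in $\{0,1\}$. Hence the loss is locally constant in the weights, and $v^\top\mathbf G_ov=f_{\hat W}(x)^2\le1$.

Let $Y$ be the number of labels $1$ minus the number of labels $0$ observed at the first point. Then $\mathbb EY^2=\alpha$ and $\mathbb EY^4\le\alpha+3\alpha^2\le4\alpha^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt\alpha/2$. We also have $\mathcal L=d\alpha/(2n)$ and $\mathbb E\hat{\mathcal L}=d(\alpha-\mathbb E|Y|)/(2n)$. Therefore
$$\mathbb E\big[\mathcal L-(1+\epsilon)\hat{\mathcal L}\big]\ge\frac d{2n}\Big(\frac{\sqrt\alpha}2-\epsilon\alpha\Big)=\frac d{32\epsilon n}.$$

**(b)** Use the activation $\phi(\cdot)=\sigma(\cdot/3)$. Draw $b$ uniformly from $\{0,1\}^k$, and encode it as $x_{i,j}=1\{b_i=j\}$ for $i\le k$ and $j\in\{0,1\}$. Every label is $1$.

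The pretrained network contains a separate module for each set $\mathcal S\subseteq\{0,1\}^k$. For every binary string $p$ of length $l\le k$, the module has a block of $2k$ units in layer $l+1$. For $l<k$, each unit of the child block $pj$ receives weight $3$ from the matching unit of block $p$. It also receives weight $-3$ from unit $(l+1,1-j)$ of block $p$. Coinciding edges are added.

If block $p$ holds $x$, then its child $pb_{l+1}$ holds $x$ and its other child holds zero. A zero block has zero children. So when the root holds $x$, unit $(1,p_1)$ of the leaf $p$ equals $1\{b=p\}$. A binary tree of depth $k$ with weights $3$ computes the OR of these units over $p\in\mathcal S$. Its top unit then equals $1\{b\in\mathcal S\}$.

In $W^0$, the first and last layers are zero. Thus $L=2k+2$, $u^0=0$, $\|h^0\|=\sqrt k$, and $\log N\lesssim2^k$.

The fine-tuning rule takes $\mathcal S$ to be the set of observed strings. It connects the input to the root of that module by $3I$, and connects the top unit to the output with weight $1$. Then $r^2=18k+1$ and $f_{\hat W}(x)=1\{b\in\mathcal S\}$. Since $|\mathcal S|\le2^{k-1}$, we get $\hat{\mathcal L}=0$ and $\mathcal L\ge1/2$.

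It remains to check the thresholds.

- Every hidden preactivation lies in $\{-3,0,3\}$, where $\phi$ is locally constant, and the output is $0$ or $1$. Hence the loss Hessian vanishes and $\mathbf J_x=\hat W$.
- The absolute row sums of $\hat W$ are at most $6$, and its absolute column sums are at most $6(k+1)$. So $\|\mathbf J_x\|\le6\sqrt{k+1}$.
- Each layer has at most $4k$ nonzero preactivations, so $\|z\|\lesssim k$.
- The output has a nonzero gradient only in the last layer, where its norm is at most $1$. So $\mathcal H=r^2$ suffices. ∎
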